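# A Memoryless Finite-Time Stabilizer That Stays Exponentially Stable under Time Scale Separation, with Application to Quadrotor UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that finite-time stabilization is compatible with time-scale separation. The usual finite-time laws lose exponential stability once a neglected inner loop or actuator is put back. We prove that this loss is avoidable. For every $C^2$ plant whose linearization is controllable, with all controllability indices at least two, we construct one continuous, memoryless, time-invariant state feedback with two properties. With an ideal inner loop, the equilibrium is finite-time stable. With any sufficiently fast, finite-dimensional, $C^2$ inner loop that is strictly proper, exponentially stable and of unit static gain, the equilibrium is exponentially stable. The feedback uses no information about the inner loop, not even its order or relative degree. Both properties are local in general and global for linear systems. The result covers quadrotor hover in both the hierarchical and the unified architecture, and it fails for the single integrator. The feedback is a sum of increasingly fine corrugations. It is an existence result rather than a tuning procedure.

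## I. Introduction

Position control of quadrotor Unmanned Aerial Vehicles (UAVs) usually relies on time-scale separation: an outer law is designed as if a fast inner loop executed its commands exactly. For smooth, exponentially stabilizing laws this is safe, because local exponential stability survives every sufficiently fast stable inner loop [2, Thm. 11.4]. Finite-time convergence requires a non-Lipschitz law [3], [4], to which that theorem does not apply. Ali, Hashim and Jayasiri [1] pursue finite-time tracking with a unified design that gives up the separation between translation and attitude. Even a unified design, however, neglects fast dynamics such as those of the rotors. This leaves a basic question: must one choose between finite-time convergence and time-scale separation?

Earlier work suggests that one must. Boiko and Fridman [5] found that continuous sliding mode laws with infinite gain at the origin chatter under parasitic dynamics. Boiko [6] showed that a boundary layer removes chattering only if its slope is low enough. For homogeneous laws, the general guarantees are practical: the state approaches a neighborhood that shrinks with the actuator time constant [7]–[9]. Exact convergence is retained in [10], under the assumption that the fast subsystem is itself fixed-time stable. Controllers with a clock and memory can converge in finite time with bounded gains [11], and for some plants they tolerate unknown delays [12]. We know of no earlier result that gives a memoryless, time-invariant finite-time law with asymptotic stability under arbitrary fast inner loops.

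**Contributions.** We construct such a law for every plant satisfying the controllability conditions of Assumption 1. Theorem 1 gives the following properties near the equilibrium.

1. The ideal loop is finite-time stable, and its settling time tends to zero with the initial state.
2. Every sufficiently fast, strictly proper, stable inner loop of unit static gain yields exponential stability, so no chattering cycle remains. The guaranteed neighborhood does not shrink as the inner loop becomes faster, and the decay rate tends to infinity.
3. A small disturbance of size $\bar d$ leaves an error of at most $\bar d^{\,1-o(1)}$, with no floor caused by the inner loop.

Any smooth controller with a stable linearization can be given these properties by changing it in an arbitrarily small ball (Corollary 1). Standard homogeneous and terminal sliding laws do not have property 2 (Proposition 1). We claim finite-time convergence only for the ideal loop, and we do not claim exact rejection of wind.

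Three ingredients are borrowed. Raising a linear gain as the state shrinks goes back to Korobov [13]; see also [14]. Producing a mean effect from two correlated oscillations is Lie bracket averaging [15], [16]. Adding localized corrugations at ever finer scales is Nash's method [17]. The new step is to encode each gain increment in a corrugation of the state space. A fast inner loop responds to the corrugation and a slow one filters it out, so each inner loop receives only a gain that it can support.

**Organization.** Section II fixes notation and Section III states the problem. Section IV constructs the feedback and proves the main theorem. Section V treats the quadrotor, and Section VI concludes.

## II. Preliminaries and Math Notations

The Euclidean and induced norms are written $|\cdot|$, and $D\varphi$ is the Jacobian of $\varphi$. Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

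Solutions need not be unique, and all stability statements refer to every solution. An equilibrium is *finite-time stable* if it is Lyapunov stable and all nearby solutions reach it in finite time and stay there. It is *exponentially stable* if all nearby solutions satisfy $|X(t)|\le Ce^{-\lambda t}|X(0)|$ for some $C,\lambda>0$.

Let $\mathcal S$ be the class of maps on $\mathbb R^n$ that vanish at $0$, are smooth elsewhere, and satisfy $|D^q\varphi(x)|\le C_q|x|^{1-q}$ for all $q\ge0$. These maps are globally Lipschitz. With the convention $D\varphi(0)=0$, the chain rule holds almost everywhere along absolutely continuous curves.

We also need a partition of $\mathbb R^n\setminus\{0\}$. For $0<\rho\le1/4$, take a maximal disjoint family of balls with centers $x_\nu\ne0$ and radii $\rho|x_\nu|/8$. By maximality, the concentric balls of radii $\rho|x_\nu|/2$ cover $\mathbb R^n\setminus\{0\}$. Call the concentric balls of radii $\rho|x_\nu|$ *cells*.

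By a volume count, each cell meets fewer than $N$ others, where $N$ depends only on $n$. We can therefore assign labels $\omega_\nu\in\{1,\dots,N\}$ so that intersecting cells have different labels. Normalizing scaled bump functions gives smooth $\chi_\nu$, supported in the cells, with
$$\sum_\nu\chi_\nu^2=1,\qquad |D^q\chi_\nu(x)|\le C_{q,\rho}|x|^{-q}.\tag{1}$$

## III. Problem Formulation

Consider a plant driven through an inner loop:
$$\dot x=f(x,w)+d(t),\tag{2}$$
$$\epsilon\dot z=f_a(z,u),\qquad w=h_a(z).\tag{3}$$
Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is the command, $w\in\mathbb R^m$ is the delivered input, and $\epsilon>0$. The disturbance is measurable, with $|d(t)|\le\bar d$. The *ideal inner loop* replaces (3) by $w=u$.

**Assumption 1.** The maps $f,f_a,h_a$ are $C^2$ near the origin and vanish there. Moreover:

- **A1.** The linearization $(A_0,B_0)$ of $f$ is controllable, and $\operatorname{rank}[B_0,\ A_0B_0]=2m$.
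- **A2.** The state $z$ has any finite dimension. The linearization $(A_a,B_a,C_a)$ of $(f_a,h_a)$ has $A_a$ Hurwitz and $-C_aA_a^{-1}B_a=I$.

The rank condition says that all $m$ controllability indices are at least two. It holds for mechanical systems with independent force inputs, including underactuated ones. Condition A2 allows any relative degree, resonances, nonminimum-phase zeros and coupling between channels.

The objective is a single continuous law $u=\kappa(x)$, depending only on the plant. It should be finite-time stabilizing with the ideal inner loop, and exponentially stabilizing with every loop (3) once $\epsilon$ is small.

### A. Error dynamics

By Brunovský's theorem [18], linear changes of state and input coordinates give
$$f(x,w)=Ax+B(w-Fx)+O(|x|^2+|w|^2),\tag{4}$$
where $(A,B)$ consists of $m$ integrator chains of lengths $n_p\ge2$. Applying the same input change to $u$ and $w$ preserves A2.

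The coordinates are $x_{p,q}$, with $1\le q\le n_p$. We have $(Ax)_{p,q}=x_{p,q+1}$ for $q<n_p$ and $(Ax)_{p,n_p}=0$, and input $p$ acts on $x_{p,n_p}$. Thus $B^\top B=I$ and $B^\top A=0$. Define
$$\alpha(x)=|Ax|/|x|\in[0,1].$$

### B. Limits of the standard designs

**Proposition 1.** *Let the plant and the inner loop be linear, let A2 hold, and let $d=0$. Suppose that a continuous $\kappa$ makes (2)–(3) exponentially stable for some $\epsilon>0$. Then:*

*(a) There is no ball $\mathcal O$ and vector $e$ such that $\inf_{x\in\mathcal O}e^\top\kappa(\rho x)/\rho\to\infty$ as $\rho\downarrow0$.*

*(b) If the plant is the scalar integrator $\dot x=w$, then $\dot x=\kappa(x)$ is not finite-time stable.*

**Proof.** Start at $(x,z)=(\rho x_*,0)$. Exponential stability gives $|\dot x|\le C\rho$. Integrating (3), and using that $B_a$ is injective by A2, gives
$$\Big|\int_0^t\kappa(x(\tau))\,d\tau\Big|\le C\rho\quad\text{for all }t.\tag{5}$$
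For (a), let $x_*$ be the center of $\mathcal O$. Then $x(t)\in\rho\mathcal O$ for a time independent of $\rho$, which contradicts (5).

For (b), finite-time stability would give $\kappa(x)<0$ for small $x>0$, and $\int_0^\rho dx/|\kappa|\to0$. Take $x_*=1$ and apply (5) up to the first zero of $x(t)$, or for all time if there is none. This gives $\int_0^\rho|\kappa|\,dx\le\int|\kappa||\dot x|\,dt\le C\rho^2$. By Cauchy–Schwarz, $\rho^2\le C\rho^2\int_0^\rho dx/|\kappa|$, which is false for small $\rho$. ∎

**Remark 1.** Part (a) excludes the terminal sliding law $-k\tanh(x_2+k_s|x_1|^\beta\operatorname{sgn}x_1)$, $0<\beta<1$, on which [1] builds. It also excludes every continuous stabilizer of an integrator chain that is homogeneous with weights $1-(q-1)\nu$ and degree $1-n\nu$, where $0<\nu<1/n$. Indeed, such a law satisfies $\rho^{n\nu-1}\kappa(\rho x)\to\kappa(x_1,0,\dots,0)$ locally uniformly, and the limit is nonzero for $x_1\neq0$. Part (b) shows that the rank condition cannot simply be dropped from A1.

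## IV. Control Synthesis

We first define target laws of increasing bandwidth. We then realize each increment by a corrugation, and finally analyze the closed loop.

Fix a large integer $j_0$. In this section, $C$ denotes constants that depend only on the plant, and not on $j_0$ or any running index. We increase $j_0$ finitely many times. For $j\ge j_0$, define bandwidths, amplitudes and radii by
$$s_j=(j/j_0)^4,\qquad a_j=2^{j^2},\qquad r_j=2^{-j^3}.\tag{6}$$

### A. Design of the target laws

Choose a block-diagonal $K$ that gives chain $p$ the characteristic polynomial $(\lambda+1)^{n_p}$. The first gain in each block is then $-1$. Let $P\succ0$ solve $P(A+BK)+(A+BK)^\top P=-2I$.

For $s\ge1$, put $(\Delta_sx)_{p,q}=s^{n_p-q+1}x_{p,q}$ and $|x|_j=|\Delta_{s_j}x|$. Then
$$\Delta_sA=sA\Delta_s,\qquad\Delta_sB=sB,\qquad s_j|x|\le|x|_j\le s_j^n|x|.$$

The corrugations will oscillate in time because the drift $Ax$ carries the state across them. They are therefore unavailable on $\ker A$, and we lower the target bandwidth near this subspace:
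$$\varsigma_j(x)=\max\Big\{1,\ \min\Big\{s_j,\ \Big(\frac{j}{\log_2(1/\alpha(x))}\Big)^8\Big\}\Big\}.$$
The values at $\alpha=0$ and $\alpha=1$ are defined by continuity. The target law and its natural size are
$$\bar\kappa_j(x)=K\Delta_{\varsigma_j(x)}x,\qquad\mu_j(x)=|\Delta_{\varsigma_j(x)}x|.\tag{7}$$
Both are globally Lipschitz, $\bar\kappa_{j_0}(x)=Kx$, and $|x|\le\mu_j\le|x|_j$. Since $1\le\varsigma_j/\varsigma_{j-1}\le(j/(j-1))^8$, we have
$$|\bar\kappa_j-\bar\kappa_{j-1}|\le\frac{C\mu_j}{j},\qquad\mu_{j-1}\le\mu_j\le2\mu_{j-1},\qquad|x|_{j-1}\le|x|_j\le2|x|_{j-1}.\tag{8}$$
Moreover, $\bar\kappa_j=\bar\kappa_{j-1}$ where $\alpha\le2^{-j}$.

The next lemma shows that lowering the bandwidth near $\ker A$ costs no speed.

**Lemma 1.** *There is $c_0\in(0,1/4)$ such that the following holds for large $j_0$. For each $j\ge j_0$ there is a function $V_j$, smooth off the origin and positively homogeneous of degree one, with $C^{-1}|y|_j\le V_j(y)\le C|y|_j$ and*
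$$DV_j(y)\,\big[Ax+B(\bar\kappa_j(x)+\delta)+e\big]\le-c_0s_jV_j(y)\tag{9}$$
*whenever $x\ne0$, $y=x+B\phi$, $|\phi|\le c_0|Ax|$, $|\delta|\le c_0\mu_j(x)$ and $|e|\le2^{-j}|x|$.*

**Proof.** Write $s=s_j$, $S=s^n$, $\varsigma=\varsigma_j(x)$ and $\gamma=2^{-\sqrt{jj_0}}$. Then $\varsigma=s$ when $\alpha(x)\ge\gamma$. Since $s\le(\sqrt{jj_0})^8$, we have $S^5\gamma\to0$ as $j_0\to\infty$, uniformly in $j\ge j_0$.

Let $\dot y$ be the bracket in (9), and let dots denote derivatives at $y$ in this direction. Note that $|\dot y|\le CS|y|$, and that $\alpha(x)$ and $\alpha(y)$ agree within a factor of two.

Put $\zeta=\Delta_sy$ and $\mathcal L=\frac12\log(\zeta^\top P\zeta)$. In all cases $|\dot{\mathcal L}|\le CS^2$. If $\alpha(x)\ge\gamma$, the hypotheses give
$$\dot\zeta=s\big[(A+BK)\zeta+O(c_0)|\zeta|\big].$$
For small $c_0$ it follows that $\dot{\mathcal L}\le-c_1s$, where $c_1>0$ depends only on $P$.

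We next show that the thin cone $\alpha<\gamma$ is crossed transversally. Let $\theta=c_2/S$, with $c_2$ small, and define
$$\tau_p=\frac{y_{p,1}}{(y_{p,1}^2+\theta^2|y|^2)^{1/2}},\qquad h=\frac1{|y|}\sum_p\tau_p\,y_{p,n_p}.$$
Because $n_p\ge2$, we have $|h|\le\sqrt m\,\alpha(y)$ and $y_{p,1}=x_{p,1}$. Also
$$|D\tau_p|\le\frac{C}{\theta|y|},\qquad\tau_py_{p,1}\ge|y_{p,1}|-\theta|y|,$$
$$\dot y_{p,n_p}=-\varsigma^{n_p}y_{p,1}+\delta_p+O(S|Ax|+|e|).$$
Set $m_0=\sum_p\varsigma^{n_p}|y_{p,1}|/|y|$. Then $m_0\ge1-\alpha(y)$ and $\mu_j(x)\le m_0|y|+S|Ax|$. Hence
$$\dot h\le-(1-\sqrt m\,c_0)m_0+C\big(S\theta+S\alpha(y)/\theta+2^{-j}\big).$$
For small $c_0,c_2$ and large $j_0$, this gives $\dot h\le-1/2$ wherever $\alpha(y)\le\theta^2$.

Now define
$$E=C_1S^2\gamma\;\eta\big(\alpha(y)/\theta^2\big)\tanh(h/\gamma),\qquad V_j=e^{\mathcal L+E}.$$
If $\alpha(x)<\gamma$, the cutoff equals one and $|h|\le2\sqrt m\,\gamma$. A large constant $C_1$ then gives $\dot{\mathcal L}+\dot E\le-S^2\le-s$.

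If $\alpha(x)\ge\gamma$, the term of $\dot E$ containing $\dot h$ is nonpositive, and the term from the cutoff is at most $CS^5\gamma$. Thus $\dot{\mathcal L}+\dot E\le-c_1s/2$ for large $j_0$. Finally $|E|\le1$, which gives the bounds on $V_j$. Taking $c_0\le c_1/2$ proves (9). ∎

### B. Design of the corrugations

The $j$th gain increment is switched on only near the origin:
$$b_j(x)=\eta(|x|/r_j)\,\big(\bar\kappa_j(x)-\bar\kappa_{j-1}(x)\big),\qquad j>j_0.$$
We do not apply $b_j$ itself. We apply a term $v_j=D\psi_j\,Ax$, where $\psi_j$ is very small and very oscillatory. Along any trajectory of $\dot x=Ax+Bw$,
$$v_j=\frac{d}{dt}\psi_j(x)-D\psi_j\,Bw.\tag{10}$$
The total derivative has almost no effect on the plant. The last term is a small multiple of the *delivered* input. It matters only when the inner loop transmits the large oscillation $v_j$, and we arrange that its mean is then $b_j$.

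For maps $\psi_l,\phi_l:\mathbb R^n\to\mathbb R^m$ in $\mathcal S$, define
$$\kappa_j=Kx+\sum_{l=j_0+1}^jv_l,\qquad\Phi_j=\sum_{l=j_0+1}^j\phi_l,$$
$$G_j=I+D\Phi_jB,\qquad H_j=\kappa_j+D\Phi_j\,(Ax+B\kappa_j).$$
Along $\dot x=Ax+B\kappa_j$, the variable $y=x+B\Phi_j(x)$ obeys $\dot y=Ax+BH_j$. Thus $H_j$ is the effective law.

Once $\kappa_j$ has been built, choose a common Lipschitz constant $L_j\ge1$ for $\kappa_j$ and $\mu_j$, nondecreasing in $j$, and set
$$\epsilon_j=a_{j+1}^{-5}/L_j.\tag{11}$$

**Lemma 2.** *For large $j_0$, one can choose $\psi_j,\phi_j\in\mathcal S$ recursively for $j>j_0$. They vanish unless $|x|\le r_j$ and $\alpha(x)\ge2^{-j-1}$, and they satisfy*
$$|\psi_j|+|\phi_j|\le\epsilon_{j-1}^2|x|,\qquad|D\psi_j|+|D\phi_j|\le a_j^2,\tag{12}$$
$$|v_j|\le Ca_j|x|_j,\qquad|D\psi_jB|+|D\phi_jB|\le\frac{C\mu_j}{j\,a_j|x|_j},\tag{13}$$
$$|H_j-H_{j-1}-b_j|\le2^{-j}|x|.\tag{14}$$
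*Consequently,*
$$|\kappa_j|\le Ca_j|x|_j,\qquad|G_j-I|\le\tfrac12,\qquad|\Phi_j|\le c_0|Ax|,\qquad|D\Phi_j|\le2a_j^2.\tag{15}$$

**Proof.** The bounds (15) follow by summing (12) and (13). For $\Phi_j$, use $|x|\le2^{l+1}|Ax|$ on the support of $\phi_l$.

Suppose that the layers below $j$ have been built, and write $G=G_{j-1}$. Take the partition (1), and discard the cells with $b_j(x_\nu)=0$. The remaining centers satisfy $|x_\nu|\le r_j/2$ and $\alpha(x_\nu)\ge2^{-j}$. For small $\rho$, their cells lie in the required set. For $\sigma>0$, define
$$\beta_\nu=G(x_\nu)^{-1}b_j(x_\nu),\qquad e_\nu=\frac{\beta_\nu}{|\beta_\nu|},\qquad R_\nu=a_j|x_\nu|_j,$$
$$\theta_\nu(x)=\frac{\omega_\nu}{\sigma}\Big(\frac{(Ax_\nu)^\top x}{|Ax_\nu|^2}-\frac{2\beta_\nu^\top B^\top x}{R_\nu^2}\Big),$$
$$\psi_j=\sigma\sum_\nu\omega_\nu^{-1}\chi_\nu R_\nu e_\nu\sin\theta_\nu.\tag{16}$$

Below, $o(1)$ denotes a quantity bounded by $C_j\rho+C_{j,\rho}\sigma$, uniformly in $x\ne0$. These two constants may depend on the earlier layers. Such a quantity can be made arbitrarily small by choosing first $\rho$ and then $\sigma$.

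On cell $\nu$, the identities $B^\top A=0$ and $B^\top B=I$ give
$$\sigma D\theta_\nu\,Ax=\omega_\nu+o(1),\qquad\sigma D\theta_\nu\,B=-2\omega_\nu\beta_\nu^\top/R_\nu^2.$$
For small $\rho$, we also have on this cell that $|\beta_\nu|\le C\mu_j(x)/j$, that $\sigma|D\theta_\nu|\le C2^j/|x|$, and that $R_\nu$ is within a factor of two of $a_j|x|_j$. Differentiating (16) yields
$$v_j=\sum_\nu\chi_\nu R_\nu e_\nu\cos\theta_\nu+o(1)|x|,$$
$$D\psi_jB=-2\sum_\nu\chi_\nu R_\nu^{-1}e_\nu\beta_\nu^\top\cos\theta_\nu+o(1).$$
These formulas give the bounds (13) for $v_j$ and $D\psi_jB$.

Multiply the two formulas. The diagonal terms of $-D\psi_jBv_j$ are $\chi_\nu^2\beta_\nu(1+\cos2\theta_\nu)$. Since $G^{-1}b_j$ is Lipschitz, $\sum_\nu\chi_\nu^2\beta_\nu=G^{-1}b_j+o(1)|x|$. Hence
$$-D\psi_jB\,v_j=G^{-1}b_j+\sum_\iota c_\iota\cos\theta_\iota+o(1)|x|.\tag{17}$$
Here each $\theta_\iota$ is either $2\theta_\nu$, or $\theta_\nu\pm\theta_{\nu'}$ for distinct intersecting cells. The corresponding integer $\omega_\iota$, equal to $2\omega_\nu$ or $\omega_\nu\pm\omega_{\nu'}$, is nonzero by the choice of labels. Each $c_\iota$ is a constant vector times $\chi_\nu^2$ or $\chi_\nu\chi_{\nu'}$, with $|c_\iota|\le C\mu_j/j$. At most $2N^2$ terms are nonzero at any point.

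To remove the oscillating terms in (17), set
$$\pi=\sigma\sum_\iota\omega_\iota^{-1}c_\iota\sin\theta_\iota,\qquad\phi_j=-G(\psi_j+\pi).$$
Then
$$D\pi\,Ax=\sum_\iota c_\iota\cos\theta_\iota+o(1)|x|,\qquad|D\pi B|\le\frac{C\mu_j}{j\,a_j^2|x|_j}+o(1),$$
and $D\phi_j=-G(D\psi_j+D\pi)+o(1)$. This proves the rest of (13).

By (1), both $\psi_j$ and $\phi_j$ belong to $\mathcal S$. Their sizes are $o(1)|x|$, and their derivatives are bounded by $Ca_js_j^n2^j+o(1)$. This proves (12).

Finally, use $v_j=D\psi_jAx$, $\kappa_j=\kappa_{j-1}+v_j$ and (17):
$$\begin{aligned}H_j-H_{j-1}&=Gv_j+D\phi_j(Ax+B\kappa_j)\\&=b_j-G\big(D\psi_jB\,\kappa_{j-1}+D\pi B\,\kappa_j\big)+o(1)|x|.\end{aligned}$$
The middle term is at most $C(a_{j-1}/a_j)\mu_j\le C2^{-2j}s_j^n|x|$. For large $j_0$ this is at most $2^{-j-1}|x|$, and (14) follows. ∎

The proposed control law is
$$\kappa(x)=Fx+Kx+\sum_{j>j_0}D\psi_j(x)\,Ax.\tag{18}$$
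The sum is locally finite off the origin, so $\kappa$ is smooth there. For $r_{i+1}<|x|\le r_i$, (15) gives $|\kappa(x)|\le Ca_is_i^n|x|$. Hence $|\kappa(x)|\le|x|^{1-o(1)}$ as $x\to0$, and $\kappa$ is continuous.

### C. Overall stability analysis

**Theorem 1.** *Let the plant satisfy Assumption 1, and let $j_0$ be large enough, depending only on the plant. The law (18) has the following properties.*

*(i) With the ideal inner loop and $d=0$, the origin is finite-time stable. The settling time is $O\big((\log(1/|x(0)|))^{-1/3}\big)$ as $x(0)\to0$.*

*(ii) For every inner loop satisfying Assumption 1, there are $\epsilon^*>0$ and a neighborhood $\mathcal N$ of $(x,z)=0$ with the following property. For every $\epsilon\in(0,\epsilon^*]$, all solutions of (2)–(3) with $d=0$ that start in $\mathcal N$ satisfy*
$$|(x,z)(t)|\le C_\epsilon e^{-\lambda_\epsilon t}|(x,z)(0)|,$$
*where $\lambda_\epsilon>0$, and $\lambda_\epsilon\to\infty$ as $\epsilon\to0$.*

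*(iii) For each such inner loop and each $\beta\in(0,1)$, there is $d_\beta>0$ such that $\limsup_{t\to\infty}|x(t)|\le\bar d^{\,\beta}$ whenever $\bar d\le d_\beta$, $\epsilon\le\epsilon^*$ and the solution starts in $\mathcal N$.*

*(iv) Let $d=0$. If the plant is linear, the ideal loop is globally finite-time stable. If the inner loop is also linear, (2)–(3) is globally exponentially stable for all small $\epsilon$.*

**Proof.** Fix an inner loop. For small $\epsilon$, define $j$ by
$$\epsilon_{j+1}<\epsilon\le\epsilon_j,$$
so that $j\to\infty$ as $\epsilon\to0$. We will show that the layers up to $j$ act as in the ideal loop, and that the layers beyond $j+1$ are filtered out. Layer $j+1$ may be distorted, but its relative effect is only $O(1/j)$.

We choose a weight $\Theta\ge1$, then a large $i_0\ge j_0$, and then $\epsilon^*$ so that $j>i_0$ is large. The letter $M$ denotes constants that may depend on the plant, the inner loop and $\Theta$, but not on $\epsilon$ or the running indices.

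*Step 1: A Lyapunov function for each scale.* For $i\ge i_0$, set
$$k=\min\{i+1,j\},\qquad\Psi=\sum_{l=k+1}^{i+1}\psi_l,\qquad\Psi'=\sum_{l=k+2}^{i+1}\psi_l.$$
Both sums are empty unless $k=j\le i$. Introduce
$$\xi=x-\epsilon BC_aA_a^{-1}z-B\Psi(x),\qquad y=\xi+B\Phi_k(\xi),\qquad\tilde z=z-\epsilon^{-1}B_a\Psi'(x).$$
Let $\|z\|_a^2=z^\top P_az$, where $P_aA_a+A_a^\top P_a=-I$, and define
$$W_i=\max\Big\{V_k(y),\ \frac{\|\tilde z\|_a}{\Theta a_{k+1}}\Big\},\qquad U_i=\max\Big\{|x|_k,\ \frac{\|z\|_a}{\Theta a_{k+1}}\Big\}.$$
By (12), $|\Psi|\le2\epsilon_j^2|x|$ and $|\Psi'|/\epsilon\le2\epsilon_{j+1}|x|$. The second bound uses $\epsilon>\epsilon_{j+1}$. Therefore
$$|\xi-x|\le M\epsilon_ja_{k+1}U_i,\qquad\|\tilde z-z\|_a\le M\epsilon_jU_i.\tag{19}$$
Since $|B\phi|_k=s_k|\phi|$, (15) gives $|y-\xi|_k\le c_0|\xi|_k$. Together with (11) and (19), this yields, for large $j$,
$$C^{-1}U_i\le W_i\le CU_i.\tag{20}$$
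By (8), $U_{i+1}\le2U_i$, and $U_{i+1}=U_i$ when $i\ge j-1$. Hence there is $\Lambda\ge2$, depending only on the plant, such that
$$W_{i+1}\le\Lambda W_i\quad\text{for all }i,\qquad W_i\le\Lambda W_{i+1}\quad\text{for }i\ge j-1.\tag{21}$$

We claim that, if $\bar d\le a_{i+2}^{-8}r_{i+1}$, then along every solution, almost everywhere,
$$\dot W_i\le-c_0s_kW_i\quad\text{whenever}\quad r_{i+1}/\Lambda\le W_i\le2r_i.\tag{22}$$
Assume this range and write $W=W_i$. Almost everywhere, $\dot W$ is the derivative of a term attaining the maximum. It therefore suffices to treat the two terms separately.

*Step 2: The transformed equations.* With $w'=C_az-Fx$, write
$$\dot x=Ax+Bw'+\varrho,\qquad\epsilon\dot z=A_az+B_au+\varrho_a,$$
$$u=Fx+\kappa_k(x)+D\Psi\,Ax+u_t,\qquad u_t=\sum_{l\ge i+2}v_l.$$
Here $\varrho$ and $\varrho_a$ collect $d$ and the quadratic remainders. By (6), (13) and the supports of the layers,
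$$|u_t|\le\sum_{l\ge i+2}Ca_ls_l^nr_l\le\frac{r_{i+1}}{a_{i+2}}\le\frac{\Lambda W}{a_{i+2}}.\tag{23}$$
Moreover, $|w'|\le Ma_{k+1}W$ and $|x|+|z|+|u|\le Ma_{i+2}W$. For large $i_0$ these variables are small, and
$$|\varrho|+|\varrho_a|\le Ma_{i+2}^2r_iW+\bar d\le a_{i+2}^{-7}W.\tag{24}$$
Differentiate $\xi$ and use $-C_aA_a^{-1}B_a=I$. The term $D\Psi\,Ax$ cancels, as in (10), leaving
$$\dot\xi=Ax+B\big(\kappa_k(x)+\delta_1\big)+\varrho',\qquad\delta_1=u_t-D\Psi\,Bw',\tag{25}$$
where $\varrho'=(I-BD\Psi)\varrho-BC_aA_a^{-1}\varrho_a$. By (12) and (24), $|\varrho'|\le Ma_{i+2}^{-5}W$.

*Step 3: The inner-loop term attains the maximum.* We have
$$\epsilon\dot{\tilde z}=A_a\tilde z+B_a(u-D\Psi'Ax)+\Big[\epsilon^{-1}A_aB_a\Psi'-B_aD\Psi'(Bw'+\varrho)+\varrho_a\Big].$$
The input $u-D\Psi'Ax$ equals $Fx+\kappa_{\min\{k+1,i+1\}}+u_t$. By (15), (20) and (23), it is at most $Ca_{k+1}W$.

By (13), $|D\Psi'B|\le C/a_{j+2}$. The square bracket is therefore at most
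$$M\big(\epsilon_j+a_{j+1}/a_{j+2}+a_{i+2}^{-5}\big)W\le W$$
for large $i_0$ and $j$. It follows that
$$\epsilon\frac d{dt}\|\tilde z\|_a\le-\frac{\|\tilde z\|_a}{M_1}+M_1a_{k+1}W,$$
with $M_1\ge1$ independent of $\Theta$. Choose $\Theta=2M_1^2$. Since $\|\tilde z\|_a=\Theta a_{k+1}W$, we obtain $\dot W\le-W/(2M_1\epsilon)\le-c_0s_kW$ for large $j$.

*Step 4: The plant term attains the maximum.* Now $W=V_k(y)\le C|\xi|_k\le Cs_k^n|\xi|$. By (11) and (19), for large $j$,
$$W\le C|x|_k,\qquad\mu_k(x)\le2\mu_k(\xi).\tag{26}$$
Equation (25) and the definition of $H_k$ give
$$\dot y=A\xi+B\big(H_k(\xi)+G_k(\xi)\delta_1\big)+e,$$
$$e=(I+BD\Phi_k(\xi))\big[A(x-\xi)+B(\kappa_k(x)-\kappa_k(\xi))+\varrho'\big].$$
We check the hypotheses of Lemma 1 at the point $\xi$. The bound $|\Phi_k(\xi)|\le c_0|A\xi|$ is part of (15). By (11), (15), (19) and $k\le\min\{j,i+1\}$,
$$|e|\le3a_k^2\big(2L_j|x-\xi|+|\varrho'|\big)\le M\big(a_{j+1}^{-2}+a_{i+2}^{-3}\big)s_k^n|\xi|\le2^{-k}|\xi|.$$

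Next, $|\xi|\le Cr_i\le r_{i-1}/4$. So the cutoff in $b_l(\xi)$ equals one for all $l\le k-2$. Summing (14), and applying (8) to the last two layers, gives
$$|H_k(\xi)-\bar\kappa_k(\xi)|\le(2^{-j_0}+C/j_0)\,\mu_k(\xi).$$
By (23), $|u_t|\le Cs_k^na_{i+2}^{-1}\mu_k(\xi)$. For large $j_0$, these two bounds are each at most $c_0\mu_k(\xi)/8$.

It remains to bound $D\Psi\,Bw'$, which vanishes unless $k=j$. For layer $j+1$, the amplitude cancels. Indeed, (13) and (26) give
$$|D\psi_{j+1}Bw'|\le\frac{C\mu_{j+1}(x)}{j\,a_{j+1}|x|_{j+1}}\,Ma_{j+1}W\le\frac Mj\,\mu_j(\xi).\tag{27}$$
For the later layers,
$$|D\Psi'Bw'|\le M\frac{a_{j+1}}{a_{j+2}}W\le M2^{-2j}s_j^n\,\mu_j(\xi).$$
For large $j$, both are at most $c_0\mu_j(\xi)/8$. Since $|G_k|\le3/2$, the total input error is at most $c_0\mu_k(\xi)$. Lemma 1 applies, and (22) is proved.

*Step 5: Proof of (i).* For the ideal loop, omit $z$ and take $k=i+1$, $\xi=x$ and $W_i=V_k(y)$. Then (25) holds with $\delta_1=u_t$ and $\varrho'=\varrho$, and Step 4 proves (22). All constants now depend only on the plant, so we may take $i_0=j_0$.

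In both the ideal and the full system, (22) makes each compact set $\{W_i\le r_i\}$ forward invariant. Call the passage from this set to $\{W_i\le r_{i+1}/\Lambda\}$ *stage $i$*. It lasts at most $Ci^2/s_k$. By (21), it ends inside $\{W_{i+1}\le r_{i+1}\}$.

The sets $\{W_i\le r_i\}$ are neighborhoods that shrink to the origin. This gives Lyapunov stability and shows that no solution leaves the origin. In the ideal loop, stage $i$ lasts at most $Cj_0^4/i^2$, so a solution in $\{W_i\le r_i\}$ reaches the origin within time $Cj_0^4/i$. For small $x(0)$ we may start with $i=\lfloor\frac12(\log_2(1/|x(0)|))^{1/3}\rfloor$. This proves (i).

*Step 6: Proof of (ii).* Since $j>i_0$, the norm $U_{i_0}$ does not depend on $\epsilon$. By (20), a fixed ball $\mathcal N$ in this norm lies in $\{W_{i_0}\le r_{i_0}\}$.

For $i\ge j-1$ we have $k=j$, and all the $W_i$ are uniformly equivalent to one norm. Consider such a stage, entered from another such stage. By (21), it starts with $W_i\ge r_i/\Lambda^2$. If it lasts a time $\tau$, it multiplies $W_i$ by a factor
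$$q\le\min\{e^{-c_0s_j\tau},\ \Lambda^{-2}\}.$$
Switching to $W_{i+1}$ costs a factor of at most $\Lambda$, and $\Lambda q\le q^{1/2}\le e^{-c_0s_j\tau/2}$. Allowing one extra factor $\Lambda$ for the first stage, we obtain exponential decay at the rate $\lambda_\epsilon=c_0s_j/2$ in $\{W_{j-1}\le r_{j-1}\}$.

The finitely many earlier stages take bounded time, and the state stays bounded during them. They affect only $C_\epsilon$. This proves (ii).

*Step 7: Proof of (iii) and (iv).* For small $\bar d>0$, let $i$ be the largest index with $\bar d\le a_{i+2}^{-8}r_{i+1}$. Then (22) holds for all stages from $i_0$ to $i$, so eventually $|x|\le Cr_i$. On the other hand,
$$\bar d>a_{i+3}^{-8}r_{i+2}=r_i^{1+o(1)}\quad\text{as }i\to\infty.$$
This proves (iii). The case $\bar d=0$ is (ii).

For linear systems with $d=0$, we have $\varrho=\varrho_a=0$. All terms that required a large $i_0$ disappear, so we may take $i_0=j_0$. The restriction $W_i\le2r_i$ was used only in (24) and for the cutoffs of the layers $l\le k-2$. When $i=j_0$ there are no such layers. Hence (22) holds for all $W_{j_0}\ge r_{j_0+1}/\Lambda$, and every solution decays exponentially into the region already treated. This proves (iv). ∎

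The construction can also be added to an existing design.

**Corollary 1.** *Let the plant satisfy Assumption 1. Let $\kappa^0$ be a smooth feedback with $\kappa^0(0)=0$ whose ideal closed loop has a Hurwitz linearization. Then $\kappa^0$ can be changed inside an arbitrarily small ball to a continuous law with properties (i)–(iii). In the ideal loop with $d=0$, every state attracted to the origin under $\kappa^0$ then reaches it in finite time.*

**Proof.** Work in the coordinates (4). The pairs $(X,Y)$ with $X\succ0$ and $A_0X+B_0Y+(A_0X+B_0Y)^\top\prec0$ form a convex set. Hence $F_0=D\kappa^0(0)$ and $F_1=F+K$ are joined by a smooth path of stabilizing gains $F_\theta$, with smooth strict Lyapunov matrices $P_\theta$. Set
$$\theta(x)=\eta\big(\tfrac12+L^{-1}\log(|x|/\rho)\big),\qquad\hat\kappa=F_{\theta(x)}x+(1-\theta(x))(\kappa^0-F_0x).$$
Then $\hat\kappa=\kappa^0$ for $|x|\ge\rho$, and $\hat\kappa=F_1x$ near the origin.

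Under $\hat\kappa$ we have $\dot\theta=O(1/L)$. For large $L$, the function $x^\top P_{\theta(x)}x$ is therefore a strict Lyapunov function on a ball independent of $\rho$. For small $\rho$, the ball $|x|\le\rho$ is attracted to the origin.

Now add $\sum_{j>j_0}v_j$, with $j_0$ so large that all sets used in Steps 1–6 lie where $\hat\kappa=F_1x$. Properties (i)–(iii) follow. The added terms vanish until the state reaches $|x|\le r_{j_0+1}$, and that ball lies in $\{W_{j_0}\le r_{j_0}\}$. Step 5 completes the proof. ∎

## V. Results for the Quadrotor

We use the model of [1], with mass $m_b$, inertia $J\succ0$, unit quaternion $Q=[q^\top,q_0]^\top$ and wind force $F_d$:
$$\dot{\mathsf P}=\mathsf V,\qquad\dot{\mathsf V}=gz_I-\frac{\mathcal T}{m_b}R(Q)^\top z_I+\frac{F_d}{m_b},$$
$$\dot Q=\tfrac12\,Q\odot[\Omega^\top,0]^\top,\qquad J\dot\Omega=-\Omega\times J\Omega+\Gamma.$$
Here $z_I=[0,0,1]^\top$, $\odot$ is the quaternion product, and $R(Q)=(q_0^2-|q|^2)I+2qq^\top-2q_0[q]_\times$. The task is to hover at a constant position $\mathsf P_d$.

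**Unified architecture.** Near $q_0=1$, take $x=(\mathsf P-\mathsf P_d,\mathsf V,q,\Omega)$ and $w=(\mathcal T-m_bg,\Gamma)$. The linearization has
$$\dot{\mathsf V}=[-2gq_2,\ 2gq_1,\ -w_1/m_b]^\top,\qquad\dot q=\Omega/2,\qquad\dot\Omega=J^{-1}\Gamma.$$
Its controllability indices are $4,4,2,2$, so A1 holds. By Theorem 1, one continuous law makes hover finite-time stable in still air with ideal rotors. The same law makes hover locally exponentially stable for every sufficiently fast rotor model satisfying Assumption 1. By Corollary 1, the ideal loop can keep the whole region of attraction of any smooth hover controller with a Hurwitz linearization.

**Hierarchical architecture.** Take $x=(\mathsf P-\mathsf P_d,\mathsf V)$ and $w=gz_I-(\mathcal T/m_b)R(Q)^\top z_I$. The plant consists of three double integrators. From the command $u=\kappa(x)$, extract the desired thrust and attitude as in [1]:
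$$\mathcal T_d=m_b|gz_I-u|,\qquad q_{d0}=\sqrt{\frac{m_b(g-u_3)}{2\mathcal T_d}+\frac12},\qquad q_d=\frac{m_b\,[u_2,-u_1,0]^\top}{2\mathcal T_dq_{d0}}.$$
Let $\tilde q$ be the vector part of $Q_d^{-1}\odot Q$. Use a thrust lag and a proportional-derivative attitude loop, with any $k_q,k_\Omega>0$:
$$\epsilon\dot{\mathcal T}=\mathcal T_d-\mathcal T,\qquad\Gamma=-\epsilon^{-2}k_q\tilde q-\epsilon^{-1}k_\Omega\Omega.$$
With $z=(q,\epsilon\Omega,\mathcal T-m_bg)$, this has the form (3). In the fast time $t/\epsilon$, its attitude linearization is
$$2Jq''+2k_\Omega q'+k_q(q-q_d)=0,$$
which is Hurwitz. Its steady state delivers $w=u$, so A2 holds.

Thus the outer law is globally finite-time stabilizing for the translational design model, and the full vehicle is locally exponentially stable in still air for all small $\epsilon$. No derivative of the outer law is needed.

In both architectures, Theorem 1(iii) bounds the ultimate position error in sufficiently weak wind by $(\sup|F_d|/m_b)^\beta$, for any fixed $\beta\in(0,1)$.

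## VI. Conclusion

For plants with a controllable linearization and controllability indices at least two, finite-time stabilization does not force chattering under neglected fast dynamics. One continuous memoryless law is finite-time stabilizing for the design model and locally exponentially stabilizing through every sufficiently fast inner loop satisfying Assumption 1.

The construction has costs. The corrugations are extremely fine, and the command oscillates rapidly while it decays. We report no simulation and make no claim of practical implementability. Pure delays, direct feedthrough and moving references are not covered. The argument also leaves open whether a memoryless law with these properties can reject bounded matched disturbances exactly in the ideal loop.
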